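# Information Networks in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the information network model of Hayrapetyan, Swamy and Tardos, each client picks one path. An edge costs its length times $h(A)$, where $A$ is the set of clients using it and $h$ is monotone and submodular. For general $h$, the known approximation ratio is logarithmic and comes from tree embeddings. We ask what happens when the nodes are points in the plane, as in the sensor networks that motivate the model. With $n$ clients and oracle access to $h$, the best achievable ratio turns out to be $(\log\log n)^{\Theta(1)}$.

For complete graphs on points of $\mathbb R^d$ with $\ell_1$ or Euclidean lengths, we give a randomized $d^{O(1)}(\log\log n)^2$-approximation algorithm. It also handles a separate sink for each client, or facilities with opening costs. Conversely, even for a single sink in the plane, every algorithm making at most $\exp(n^{1/4})$ value queries has ratio $\Omega(\log\log n/\log\log\log n)$.

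## 1 Introduction

Hayrapetyan, Swamy & Tardos [14] proposed a model of network design in which the cost of an edge depends on which clients use it. There is a graph with edge lengths $c_e$, a set $\mathcal D$ of $n$ clients, and a monotone submodular function $h:2^{\mathcal D}\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$, given by a value oracle. Client $t$ chooses a path $P_t$ from its node $s_t$ to a sink $r_t$, and the objective is to minimize
$$\sum_e c_e\,h(\{t:e\in P_t\}).$$
Several clients may share a node. In the *single sink* problem all the $r_t$ coincide. In the *facility* version, a client may route to any open facility, and opening facility $i$ costs $f_i$. The model includes group facility location [14]. It also includes the maybecast problem [15] with arbitrary correlations, where $h(A)$ is the probability that some client of $A$ is present.

For general $h$, the single sink algorithm of [14] follows Awerbuch & Azar [5] and embeds the graph into a random tree [12], losing a logarithmic factor. Later work obtained other guarantees by restricting $h$, for instance to special coverage functions [6, 7]. However, a leading motivation for the model is sensor networks. There the function, such as the joint entropy of the readings, may be complicated, while the metric is simple. So we ask: *how well can an information network be designed when $h$ is arbitrary but the nodes lie in the plane?*

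The usual tools do not settle this. Spanning trees of a square grid already have logarithmic average stretch [3]. Arora's dynamic program [4] extends to some geometric buy-at-bulk problems [10], but for a set function it would have to record which clients cross each portal. We know of no earlier sublogarithmic guarantee for general $h$ in the plane.

**Our Results** Throughout, the graph is complete on a finite set $V\subset\mathbb R^d$, $d\ge2$, and $n\ge16$. Lengths are measured in the $\ell_1$ norm. Passing to the Euclidean norm changes the bounds by at most a factor $\sqrt d$.

Sections 2 and 3 give a randomized polynomial-time algorithm with expected ratio $O(d^6(\log\log nd)^2)$ for arbitrary source-sink pairs (Theorem 3.1). The facility version loses one more factor of $d$ (Theorem 3.2). In fixed dimension both ratios are $O((\log\log n)^2)$.

We round a convex relaxation based on the Lovász extension, as in [9], using a randomly shifted dissection [4]. Treating each level of the dissection separately would pay the fractional cost once per level. We instead pay only where strands of a client's flow run side by side. Such strands merge at a coarser level, and merging lowers a potential. Everywhere else, a parity argument shows that the client can follow its own flow. Charging to a Lovász extension under merging and truncation is an idea of Bosman & Olver [8] for inventory problems, also used by Abbasi et al. [1] for submodular facility location. In those problems a demand selects one day or one facility. Here its selections must form a path.

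Section 4 shows that a power of $\log\log n$ is unavoidable. For a single sink in the plane, algorithms making at most $\exp(n^{1/4})$ value queries have ratio $\Omega(\log\log n/\log\log\log n)$ (Theorem 4.2). The relaxation has a gap of at least this order even for maybecast (Theorem 4.1). The closest result we know is the $\Omega(\log\log n)$ oracle bound of Elmachtoub, Natura & Neuwohner [11] for submodular facility location. In their problem connection costs are not shared, and their metric comes from a random regular graph.

## 2 The Lattice Rounding Problem

For $x\in\mathbb R_{\ge0}^{\mathcal D}$, let $\hat h(x)=\int_0^\infty h(\{t:x^t\ge\theta\})\,d\theta$. This function is monotone, positively homogeneous and subadditive [17].

A *fractional routing* gives each client $t$ an $s_t$–$r_t$ walk $\gamma_t$, drawn at random from a finite list. For an edge set $X$, the *load* $\mu^t(X)$ is the expected number of steps of $\gamma_t$ in $X$, and $\mu(X)$ is the vector of these loads. The routing costs $\sum_e c_e\hat h(\mu(e))$. Minimizing this cost is a convex program over unit flows, solvable in polynomial time [13], and its value is at most $OPT$. The properties of $\hat h$ give two facts.

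- Conditioning each $\gamma_t$ on an event of probability at least $1/2$ at most doubles the cost.
- If each edge $e$ is replaced by a fixed walk of length $c'_e$, the new cost is at most $\sum_e c'_e\hat h(\mu(e))$.

In this section we are given a fractional routing of cost $Z$ on the lattice $\mathbb Z^d$ with unit edges. The walks of each client lie in some cube of side $N$. Clients may buy *links*, which are straight segments in $\mathbb R^d$. A link bought by the set $A$ costs its length times $h(A)$. The links of $t$ must join $s_t$ to $r_t$, meeting at their endpoints.

### 2.1 The Algorithm

**The dissection.** Let $k$ be the least power of two with $2^k\ge 2ndN$, and put
$$L=1+\log_2k,\qquad \varepsilon=\frac1{360d^2L}.$$
Draw $a$ uniformly from $\{0,\dots,2^k-1\}^d$. For $0\le i\le k$, the *$i$-cells* are the cubes $a+2^iz+\{0,\dots,2^i-1\}^d$ with $z\in\mathbb Z^d$. We redraw $a$ until the walks of each client lie in a single $k$-cell. A draw succeeds with probability at least $1/2$. So, losing a factor 2, we may bound expected costs for an unconditioned $a$.

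A *slice* is the set of all lattice edges between $\{x_j=c\}$ and $\{x_j=c+1\}$, for some axis $j$ and integer $c$. Projecting the $i$-cells along axis $j$ partitions the slice into *$i$-windows*. The slice is an *$i$-slice* if its edges join distinct $i$-cells, and its $i$-windows are then called *$i$-faces*. Thus each cell has $2d$ faces.

For $m<b$, the *$m$-sections* of a $b$-cell $Q$ are the $b$-windows that lie in $m$-slices and touch $Q$. There are $d(2^{b-m}+1)$ of them, including the faces of $Q$. Each is a disjoint union of $m$-faces.

**Splitting.** For a window $\sigma$, let $y^t(\sigma)=\min(\mu^t(\sigma),\varepsilon)$. Client $t$ is *heavy* on $\sigma$ if $\mu^t(\sigma)\ge\varepsilon$, and $A_\sigma$ denotes the set of such clients. Client $t$ *splits* a $b$-window $\sigma$ at level $m<b$ if $\sum_e y^t(e)\ge2\varepsilon$, where $e$ ranges over the $m$-windows in $\sigma$. Let $S_m(\sigma)$ be the set of such clients.

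If $t$ does not split $\sigma$, its load outside some single $m$-window of $\sigma$ is less than $2\varepsilon$. If in addition $t$ is heavy on an $m$-window $e\subseteq\sigma$, then $\mu^t(\sigma\setminus e)<\varepsilon$.

**Activating cells.** A flow may shed a tiny amount at each of many levels, so we test for splits over whole ranges of levels. A *block* is an interval $[p2^j,(p+1)2^j]\subseteq[0,k]$ with integers $p,j\ge0$. There are $L$ block lengths. Every subinterval of $[0,k]$ with integer ends is a concatenation of at most $2L$ blocks.

Client $t$ *marks* an $m$-cell $Q'$ if there are a block $[m,b]$ and a face $e$ of $Q'$ such that

- $t$ is heavy on $e$, and
- at level $m$, client $t$ splits either the $b$-window containing $e$ or a face of the $b$-cell containing $Q'$.

Client $t$ *activates* a $b$-cell $P$, $b\ge1$, if it marks a child of $P$ or splits a face of $P$ at level $b-1$. Let $B_P$ be the set of clients that activate $P$.

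**Buying links.** We identify cells and faces with their centers. Client $t$ buys the following links.

- **(L1)** Both halves of every lattice edge on which $t$ is heavy.
- **(L2)** For every cell $P$ that it activates, the links from $P$ to the faces of $P$ and to the parent of $P$, if there is one.
- **(L3)** For every $b$-cell $P$ that it activates, one link for each $m$-face $e$, $m<b$, that lies in a $(b-1)$-section of $P$ and on which $t$ is heavy. This link goes from $e$ to $P$ if $m=b-1$, and otherwise from $e$ to the $(m+1)$-face containing it.

A client heavy on a face is heavy on every face containing it. So (L2) and (L3) give the following property.

> **(W)** If $t$ activates $P$, its links join $P$ to every face on which $t$ is heavy and which lies in a face of $P$ or in a face of a child of $P$.

### 2.2 Analysis

Lemmas 2.1–2.3 bound the cost. Lemmas 2.4–2.6 show that each client is connected to its sink.

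**Bounding the cost.** For a $b$-window $\sigma$ and $m<b$, with $e$ ranging over the $m$-windows in $\sigma$, define
$$\Delta_m(\sigma)=\frac1\varepsilon\Big(\sum_e\hat h(y(e))-\hat h(y(\sigma))\Big).$$

LEMMA 2.1. *(a) $h(S_m(\sigma))\le\Delta_m(\sigma)$. (b) For every $B\subseteq\mathcal D$, we have $\sum_e h(A_e\cap B)\le\Delta_m(\sigma)+h(B)$.*

*Proof.* Let $Y=\sum_e y(e)$, so that $y(\sigma)=\min(Y,\varepsilon)$ coordinatewise. By subadditivity and the definition of $\hat h$,
$$\sum_e\hat h(y(e))\ge\hat h(Y)\ge\hat h(y(\sigma))+\varepsilon\, h(S_m(\sigma)).$$
This proves (a).

For (b), let $g(X)=h(X\cup B)-h(B)$, which is monotone and submodular. We have $h(X)\ge h(X\cap B)+g(X)$ and $g(X)\ge h(X)-h(B)$. Integrating these over thresholds in $(0,\varepsilon]$ gives
$$\hat h(y(e))\ge\varepsilon h(A_e\cap B)+\hat g(y(e)),\qquad \hat g(y(\sigma))\ge\hat h(y(\sigma))-\varepsilon h(B).$$
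Sum the first inequality over $e$ and use $\sum_e\hat g(y(e))\ge\hat g(y(\sigma))$. ∎

Let $\Phi_i=\frac1\varepsilon\mathrm E\big[\sum_\sigma\hat h(y(\sigma))\big]$, where the sum is over the $i$-windows of all slices. Then $Z/\varepsilon\ge\Phi_0\ge\dots\ge\Phi_k\ge0$.

A given slice is an $i$-slice with probability $2^{-i}$. This event depends only on the coordinate of $a$ normal to the slice, while its windows depend only on the other coordinates. Hence, for every $i$ and all $m<b$,
$$\mathrm E\Big[\,2^i\!\!\sum_{\substack{b\text{-windows }\sigma\\ \text{in }i\text{-slices}}}\!\!\Delta_m(\sigma)\Big]=\Phi_m-\Phi_b.\tag{2.1}$$

LEMMA 2.2. $\mathrm E\big[\sum_P2^{\mathrm{level}(P)}h(B_P)\big]=O(dL)\,\Phi_0$.

*Proof.* Since $h$ is subadditive, we may treat the causes of activation separately. By Lemma 2.1(a) and (2.1), splits of the faces of $b$-cells at level $b-1$ contribute at most $2(\Phi_{b-1}-\Phi_b)$. These terms sum to at most $2\Phi_0$.

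Now fix a block $[m,b]$, a $b$-cell $Q$ and an $m$-section $\sigma$ of $Q$. Put $B=S_m(\sigma)\cup\bigcup_\varphi S_m(\varphi)$, where $\varphi$ ranges over the faces of $Q$. The clients that mark an $m$-cell of $Q$ through this block and a face $e\subseteq\sigma$ form the set $A_e\cap B$. By Lemma 2.1,
$$\sum_{e\subseteq\sigma}h(A_e\cap B)\le2\Delta_m(\sigma)+\sum_\varphi\Delta_m(\varphi).$$
Each $e$ is a face of two $m$-cells, whose parents have level $m+1$. Each $Q$ has at most $2d\,2^{b-m}$ sections, and each window is a section of at most two $b$-cells. Apply (2.1) with $i=m$ to the first term and with $i=b$ to the second. This shows that the block contributes $O(d)(\Phi_m-\Phi_b)$. These differences telescope over the blocks of each of the $L$ lengths. ∎

LEMMA 2.3. *The expected cost of all links is $O(d^5L^2)Z$.*

*Proof.* The links (L1) cost $\sum_e h(A_e)\le\Phi_0$. For a $b$-cell $P$, the links (L2) cost $O(d)2^bh(B_P)$.

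A link (L3) that leaves an $m$-face has length at most $d2^m$. So by Lemma 2.1(b), each of the $3d$ sections $\sigma$ used by $P$ accounts for at most
$$\sum_{m<b}d2^m\big(\Delta_m(\sigma)+h(B_P)\big).$$
By (2.1), the terms $\Delta_m(\sigma)$ contribute in expectation
$$O(d)\sum_{0\le m<b\le k}2^{m-b}(\Phi_m-\Phi_b)\le O(d)\sum_{j\ge1}j2^{-j}\,\Phi_0=O(d)\Phi_0.$$
By Lemma 2.2, all the terms $h(B_P)$ contribute $O(d^3L)\Phi_0$. Finally, $\Phi_0\le360d^2LZ$. ∎

**Connectivity.** Fix a client with endpoints $s\ne r$ and drop it from the notation. Let $Q_0$ be an inactive cell containing $s$. Starting from $Q_0$, repeatedly subdivide an inactive cell of positive level into its children. Call every cell that appears *explored*, and call the final cells *tiles*. The tiles partition $Q_0$, and each is active or is a single point. Explored cells other than $Q_0$ are unmarked, because their parents are inactive.

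Stop $\gamma$ just after its first step out of $Q_0$. It either leaves through one of the $2d$ faces, or ends at $r$ without leaving. Condition on the most likely of these $2d+1$ outcomes, and call the resulting walk $\gamma'$. For every edge set $X$,
$$\Pr[\gamma'\text{ uses an edge of }X]\le3d\,\mu(X).\tag{2.2}$$
Call $s$ an *end*, and also call $r$ an end if $\gamma'$ does not leave $Q_0$. Let $\pi(X)$ be the parity of the number of steps of $\gamma'$ in $X$. For $U\subseteq Q_0$ with edge boundary $\delta(U)$, the parity $\pi(\delta(U))$ is that of the number of ends in $U$, so it is not random. The *type* of a cell is the vector of values of $\pi$ on its faces.

LEMMA 2.4. *The type of each explored cell takes some fixed value with probability at least $9/10$.*

*Proof.* Let $[m,b]$ be a block, and let $Q'\subset Q$ be explored cells of levels $m$ and $b$. We show that the type of $Q'$ is a fixed function of the type of $Q$, except with probability at most $1/(20L)$.

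We form a set $X$ of edges to be avoided. First put into $X$ every face of $Q'$ that is not heavy. Now suppose that $Q'$ has a heavy face. Since $Q'$ is unmarked, no face $\varphi$ of $Q$ is split at level $m$. So $\varphi$ contains an $m$-face $e_\varphi$ with $\mu(\varphi\setminus e_\varphi)<2\varepsilon$, and we add $\varphi\setminus e_\varphi$ to $X$. Also, for each heavy face $e$ of $Q'$, the $b$-window $\sigma\supseteq e$ has $\mu(\sigma\setminus e)<\varepsilon$, and we add $\sigma\setminus e$ to $X$. In all, $\mu(X)\le6d\varepsilon$. By (2.2), $\gamma'$ uses $X$ with probability at most $18d^2\varepsilon=1/(20L)$.

Assume that $\gamma'$ avoids $X$, and let $e$ be a face of $Q'$. If $e$ is not heavy, then $\pi(e)=0$. Otherwise $\pi(e)=\pi(\sigma)$. If $\sigma$ is a face of $Q$, this is part of the type of $Q$. If not, $\sigma$ cuts $Q$ into two boxes. With $U$ one of them,
$$\pi(\sigma)=\pi(\delta(U))+\sum_{\varphi:\ e_\varphi\subseteq\delta(U)}\pi(\varphi)\pmod2,$$
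which is determined by the type of $Q$.

The type of $Q_0$ is not random, and every explored cell is reached from $Q_0$ in at most $2L$ such steps. A union bound finishes the proof. ∎

LEMMA 2.5. *The client's links join the tile containing $s$ either to a tile containing $r$, or to a heavy face that lies in a face of $Q_0$.*

*Proof.* Call a face $e$ *odd* if $\Pr[\pi(e)=1]>1/2$. By (2.2), odd faces are heavy. By Lemma 2.4, the number of odd faces of an explored cell has the parity of the number of ends in it.

Let $\varphi$ be a face of a cell that was subdivided. That cell is inactive, so $\varphi$ is not split at the next level down. Hence it has a subface $e$ at that level such that $\gamma'$ uses $\varphi\setminus e$ with probability at most $6d\varepsilon<1/10$. The other subfaces are therefore not odd, and by Lemma 2.4, $e$ is odd exactly when $\varphi$ is. Thus subdividing a face preserves the number of odd pieces.

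Form a multigraph whose nodes are the tiles and one node for the outside of $Q_0$. Give it an edge for each odd face that is the common boundary of two tiles, and for each odd face of a tile that lies in $\delta(Q_0)$. Each face of a tile is either itself a boundary of one of these two kinds, or is cut into such boundaries by the subdivisions on its other side. So the degree of a tile has the parity of the number of ends in it.

If the tile of $s$ has even degree, it contains $r$. Otherwise its component has a second node of odd degree, which is the tile of $r$ or the outside. Each tile is joined by links to its incident odd faces: by (W) if it is active, and by (L1) if it is a point. The lemma follows. ∎

The same statement holds with $s$ and $r$ exchanged, by reversing the walks.

LEMMA 2.6. *The client's links join $s$ to $r$.*

*Proof.* Suppose not. We show by induction on the level that every active cell $P$ containing an endpoint $x\in\{s,r\}$ is joined to $x$.

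Let $Q_0$ be the child of $P$ containing $x$. If $Q_0$ is active, use induction and (L2). Otherwise apply Lemma 2.5 to $Q_0$ and $x$. A tile containing an endpoint is either that point or, by induction, is joined to it. So the first alternative of the lemma would join $s$ to $r$. The second alternative therefore holds, and by (W) it joins $x$ to $P$.

Now consider the $k$-cell containing all the client's walks. If it is active, it is joined to both $s$ and $r$. If it is inactive, Lemma 2.5 joins the tiles of $s$ and $r$, since its faces carry no load. Either way we have a contradiction. ∎

Only cells that meet a walk need to be examined, so we obtain the following.

THEOREM 2.1. *A fractional lattice routing of cost $Z$, in which each client stays in a cube of side $N$, can be rounded to links of expected cost $O(d^5(\log\log ndN)^2)Z$. The expected running time is polynomial in $n$, $d$, $\log N$ and the total length of the walks.*

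## 3 The Geometric Network Design and Facility Location Problems

Links may end at points outside $V$. We remove such points with a gentle partition in the sense of Lee & Naor [16], and include the short proof for our setting.

LEMMA 3.1. *Let $R\subset\mathbb R^d$ be finite and nonempty, and let $\rho(x)=\mathrm{dist}(x,R)$. One can efficiently sample a partition of $\mathbb R^d$ into clusters, and a map $\psi:\mathbb R^d\to R$ that is constant on clusters, such that:*

*(a) the cluster of $x$ has diameter at most $\rho(x)/8$, and $\|x-\psi(x)\|\le2\rho(x)$;*

*(b) $(\rho(x)+\rho(y))\cdot\Pr[x,y\text{ are separated}]=O(d)\|x-y\|$.*

*In particular, $\mathrm E\|\psi(x)-\psi(y)\|=O(d)\|x-y\|$.*

*Proof.* Each point of $R$ is its own cluster and is fixed by $\psi$. Draw $\kappa\in[1,2)$ and $u\in[0,1)^d$ uniformly. For $x\notin R$, let $\lambda(x)$ be the largest number $\kappa2^i\le\rho(x)$ with $i\in\mathbb Z$. Two points share a cluster if they agree in both $\lambda(x)$ and $\lfloor 8d\,x/\lambda(x)+u\rfloor$. A cluster thus lies in a cube of diameter $\lambda/8$. Map it to a point of $R$ nearest to a fixed corner of that cube. This gives (a).

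If $\|x-y\|\ge\rho(x)/2$, then (b) is immediate. Otherwise $\lambda(x)\ne\lambda(y)$ with probability $O(\|x-y\|/\rho(x))$. Given that these values agree, the cubes differ with probability at most $16d\|x-y\|/\rho(x)$. ∎

THEOREM 3.1. *A fractional routing of cost $Z$ on the complete graph on $V\subset\mathbb R^d$ can be rounded, in expected polynomial time, to paths of expected cost $O(d^6(\log\log nd)^2)Z$. In particular, there is a randomized approximation algorithm with this ratio for arbitrary source-sink pairs.*

*Proof.* Clients with $h(\{t\})=0$ can be routed arbitrarily at no cost. As in [8], divide the others into classes
$$\mathcal D_j=\{t:(2n)^j\le h(\{t\})<(2n)^{j+1}\}.$$
If $j$ is the highest class meeting a set $A$, the clients of $A$ in classes below $j-1$ have singleton values summing to at most $n(2n)^{j-1}\le h(A)$. Hence $\sum_i h(A\cap\mathcal D_i)\le3h(A)$, and the fractional costs of the classes sum to at most $3Z$. So it suffices to round one class. After scaling, assume $1\le h(\{t\})<2n$, and let $Z>0$ now denote the cost of this class.

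Each $\gamma_t$ has expected length at most $Z$. Condition it on having length at most $2Z$. Put $\eta=Z/(dn^2)$, draw $u\in[0,1)^d$ uniformly, and move each node $v$ to $\eta\lfloor v/\eta+u\rfloor$. This preserves the length of every edge in expectation. Replace each edge by a shortest path in the lattice $\eta\mathbb Z^d$.

The new routing has expected cost at most $2Z$. Its walks have polynomially many steps, and each client stays in a cube of side $O(dn^2)$ in lattice units. Apply Theorem 2.1, and link each $s_t$ and $r_t$ to its image, at a total extra cost of at most $2n\cdot d\eta\cdot2n=4Z$.

Finally, apply Lemma 3.1 with $R=V$, and replace each link $xy$ by the edge $\psi(x)\psi(y)$. This multiplies the expected cost by $O(d)$. Each client then selects a path among its edges. ∎

THEOREM 3.2. *The facility version on the complete graph on $V\subset\mathbb R^d$ has a randomized approximation algorithm with expected ratio $O(d^7(\log\log nd)^2)$.*

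*Proof.* In the relaxation, $\gamma_t$ may now end at any facility. We add the cost $\sum_if_iz_i$ and require $z_i\ge\Pr[\gamma_t\text{ ends at }i]$ for all $t$. Let $Z$ be the routing cost of an optimal solution.

We open facilities by filtering, as in [18]. Let $a_t$ be the least radius such that $\gamma_t$ ends within distance $a_t$ of $s_t$ with probability at least $1/2$. Scan these balls by increasing radius, keeping each ball that is disjoint from those already kept. Open a cheapest facility in each kept ball. This costs at most $2\sum_if_iz_i$, and the open set $R$ satisfies $\rho(s_t)\le3a_t$ for all $t$.

Apply Lemma 3.1 to $R$ and set $r_t=\psi(s_t)$. If $s_t\notin R$, its cluster has diameter less than $a_t$, so $\gamma_t$ leaves the cluster with probability at least $1/2$. Condition on this event. If $uv$ is the first edge leaving the cluster, go directly from $u$ to $\psi(u)=r_t$ instead. The resulting fractional routing costs at most
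$$2Z+4\sum_{uv\text{ separated}}(\rho(u)+\rho(v))\,\hat h(\mu(uv)).$$
This is $O(d)Z$ in expectation. Now apply Theorem 3.1. ∎

## 4 A Lower Bound for the Single Sink Problem in the Plane

We first build a maybecast instance. The clients present in a scenario lie on a curve that is randomly perturbed at many scales, in the spirit of [2]. Each client knows the curve except on some small gaps, which it can bridge at any of $m$ scales. Fractionally it uses each of these scales to extent $1/m$. We show that with single paths, the clients cannot agree on a small set of scales.

### 4.1 The Instance

Notation in this section is independent of Section 2. Let $m$ be a large integer, and put
$$B=2m^2,\quad P=4m^2B,\quad M=(2B)^{2m}P^m,\quad q=M^3,\quad K=M^{14},$$
$$k=(B+1)^{2m}\le M,\qquad N=K^k.$$

**Levels and phases.** For $w\in\{1,\dots,B\}^{2m}$ and $1\le i\le2m$, let
$$j_i(w)=k-\sum_{l\le i}w_l(B+1)^{2m-l}.$$
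Then $k>j_1>\dots>j_{2m}\ge1$. Let $J(w)$ be the set of these levels, and put $j_{2m+1}=j_{2m}-1$. *Phase $i$* of $w$ is the set of integers in $(j_{i+1},j_i]$. It has at most $(B+1)^{2m-i}$ elements. So varying $w_i$ alone produces $B$ pairwise disjoint $i$-th phases.

**Patterns.** For $x\in[0,N)$, the *color* of $x$ at level $j$ is $c_j(x)=\lfloor x/K^j\rfloor\bmod P$. Since $P$ divides $K$, it depends only on the $j$-th base-$K$ digit of $x$. A *$j$-interval* is an interval $[zK^j,(z+1)K^j)\subseteq[0,N)$ with $z$ an integer.

A *pattern* $\tau=(T,a)$ consists of an $m$-element subset $T$ of some $J(w)$, and a color $a_\ell$ for each $\ell\in T$. There are at most $M$ patterns. For $\ell\in T$, an *$\ell$-bridge* of $\tau$ is an $\ell$-interval on which $c_{\ell'}=a_{\ell'}$ for all $\ell'\in T$ with $\ell'\ge\ell$. The bridges of level $\min T$ are the *gaps* of $\tau$. Every gap lies in an $\ell$-bridge for each $\ell\in T$.

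**The spine and the clients.** On a gap of $\tau$, let $g_\tau(x)$ be the distance from $x$ to the nearer end of the gap. Elsewhere let $g_\tau(x)=0$. For a vector $\xi$ with entries $\xi_\tau\in\{1/q,2/q,\dots,1\}$, the *spine* is the graph of the 1-Lipschitz function
$$Y(x)=\frac1M\sum_\tau\xi_\tau g_\tau(x).$$
The nodes are the points of $[0,N]^2$ in $\mathbb Z\times\frac1{Mq}\mathbb Z$, and the sink is the origin.

A *group* is a pair $(\tau,\xi_{-\tau})$, where $\xi_{-\tau}$ lists all entries of $\xi$ except $\xi_\tau$. It has one client at $(x,Y(x))$ for each multiple $x$ of $K^{\max T}$ in $[0,N]$. These points do not depend on $\xi_\tau$. Given $\xi$, we call $(\tau,\xi_{-\tau})$ the group of $\tau$.

**Scenarios.** A scenario is a uniformly random triple $(\xi,w,b)$, where $b$ assigns a color $b_\ell$ to each level $1\le\ell<k$. The clients present are those in the groups of the following patterns $\tau=(T,a)$.

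- *Main patterns:* $T\subseteq J(w)$.
- *Decoys:* for some $i$ and some $w'$ that agrees with $w$ outside coordinate $i$, we have $T\subseteq J(w')\setminus\{j_i(w')\}$ and $\min T<j_i(w')$, and the largest $\ell\in T$ below $j_i(w')$ satisfies $a_\ell=b_\ell$.

Let $h(A)$ be the probability that some client of $A$ is present.

### 4.2 Analysis

For $\ell\in T$, the *$\ell$-route* of a client follows the spine to the left in unit horizontal steps, except that it crosses each $\ell$-bridge by a single edge. We call such an edge a *chord of level $\ell$*. The route does not depend on $\xi_\tau$, so it is determined by the client.

LEMMA 4.1. *In every scenario, the routes of the present clients use unit steps of total length at most $2N$, and chords of total length at most $8mN$.*

*Proof.* An edge between two points of the spine has length at most twice its horizontal extent. This bounds the unit steps. It also bounds the chords with levels in $J(w)$ by $4mN$.

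Any other chord belongs to a decoy, with data $(i,w',\ell)$ as above, and has a level $\ell'\le\ell$ in $J(w')$. It lies over the set $\{x:c_\ell(x)=b_\ell\}$, which has measure $N/P$. There are at most $8m^3B$ choices of $(i,w',\ell,\ell')$. So these chords have total length at most $16m^3BN/P=4mN$. ∎

Now fix an arbitrary simple path for each client. Let $W$ be the cost of this solution, which is the expected total length of the edges used by the present clients. We view edges as straight segments. The *height* of a point $(x',y')$ is $|y'-Y(x')|$, which is a 1-Lipschitz function of the point.

Put $\lambda_j=K^{j-1/2}$. A group *$c$-covers $x$ at level $j$* if its paths contain a point of some height $\zeta\in[\lambda_j,\lambda_{j+1})$ whose abscissa is within $c\zeta$ of $x$. From now on $x$ is uniform in $[0,N)$ and independent of the scenario. Let $U$ be the number of levels at which some present group 2-covers $x$.

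LEMMA 4.2. $\mathrm E[U]\le60\,W/N$.

*Proof.* Fix the scenario, and let $F$ be the set of edges used. For a point $p$ of height $\zeta(p)>0$, let $\kappa_x(p)=1/\zeta(p)$ if the abscissa of $p$ is within $5\zeta(p)$ of $x$. In all other cases let $\kappa_x(p)=0$.

Take a point of height $\zeta$ witnessing a 2-cover, and follow its path toward the sink for length $\zeta/2$. Along this piece the height lies in $[\zeta/2,3\zeta/2]$, and the abscissa is within $5\zeta/2$ of $x$. So the piece contributes at least $1/3$ to the arc-length integral $\int_F\kappa_x$.

Pieces for distinct levels of the same parity are disjoint. Hence $U\le6\int_F\kappa_x$. Since $\int\kappa_x(p)\,dx\le10$ for every $p$, averaging over $x$ and the scenario proves the lemma. ∎

LEMMA 4.3. *Suppose $W\le mN$. With probability at least $3/4$ over $(x,\xi)$, every pattern $\tau=(T,a)$ that has $x$ in a gap satisfies the following: its group 1-covers $x$ at a level in $[\min T,\max T]$.*

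*Proof.* We show that each pattern fails with probability $O(m/M^2)$, which suffices by a union bound. Fix $\tau$, and write $\ell=\min T$ and $\bar\ell=\max T$. Let $F$ be the union of the paths of its group, and let $|F|$ be its length. The set $F$ depends only on $\xi_{-\tau}$. It is connected, and $|F|\ge N$. Since $\tau$ is a main pattern with probability at least $B^{-2m}$, independently of $\xi$, we have $\mathrm E|F|\le MmN$.

Let $C_x$ be the set of points of height $\zeta<\lambda_{\bar\ell+1}$ whose abscissa is within $\zeta$ of $x$. If $\tau$ fails, then either $F$ misses $C_x$, or $F$ meets $C_x$ at a height below $\lambda_\ell$.

*Missing $C_x$.* Let $x<x'$ lie in different $\bar\ell$-intervals, with $x'-x<\lambda_{\bar\ell+1}$. Some client of the group has abscissa in $(x,x']$. For a point of its path with abscissa $z$ and height $\zeta$, consider $\min(z-x,\,x'-z)-\zeta$. This quantity is nonnegative at the client and nonpositive at the sink. Where it vanishes, the path is in $C_x\cup C_{x'}$.

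Now partition $[0,N)$ into intervals of length $\lambda_{\bar\ell+1}$. Within each, all $x$ with $F\cap C_x=\emptyset$ lie in a single $\bar\ell$-interval. So this case has probability at most $K^{-1/2}=M^{-7}$.

*Meeting $C_x$ too low.* In this case $(x,Y(x))$ is within distance $3\lambda_\ell$ of $F$. The points $x$ in gaps with $g_\tau(x)<K^\ell/M^2$ have total probability at most $2/M^2$, and we discard them.

Fix $\xi_{-\tau}$. For each remaining $x$ in a gap, the $q$ equally likely values of $Y(x)$ are at least $K^\ell/M^6\ge2\lambda_\ell$ apart. Each value within $3\lambda_\ell$ of $F$ therefore gives its own vertical segment of length $2\lambda_\ell$ inside the $4\lambda_\ell$-neighborhood of $F$. That neighborhood has area $O(\lambda_\ell|F|)$, because $F$ is connected and $|F|\ge\lambda_\ell$. So the probability is $O(\mathrm E|F|/(qN))=O(m/M^2)$. ∎

LEMMA 4.4. *Every solution has cost $W\ge mN/160$.*

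*Proof.* We may assume $W\le mN$. Given $(x,\xi,w)$, call phase $i$ *reached* if the group of some main pattern 1-covers $x$ at a level of phase $i$. Call it *guessed* if this pattern $(T,a)$ can be chosen with $x$ in one of its gaps, $j_i(w)\notin T$, and $\min T<j_i(w)$.

Suppose that the event of Lemma 4.3 holds and that at most $m$ phases are reached. Let $T$ consist of the levels $j_i(w)$ of $m$ unreached phases, and let $a$ list the colors of $x$ at these levels. Then $x$ lies in a gap of $(T,a)$, so its group 1-covers $x$ at a level in $[\min T,\max T]$. The phase $i$ of that level is reached. Hence $j_i(w)\notin T$ and $\min T<j_i(w)$, so the phase is guessed. The number of reached phases is at most $U$, and therefore
$$\frac34\le\frac{\mathrm E[U]}m+\sum_{i=1}^{2m}\Pr[\text{phase }i\text{ is guessed}].\tag{4.1}$$

We use the decoys to bound the sum. Fix $\xi$, $w$ and $i$, and let $w^s$ be $w$ with coordinate $i$ set to $s$. Given $(x,b)$, exchange the color $c_\ell(x)$ with $b_\ell$ at every level $\ell=j_l(w^s)$ with $l>i$. On $x$, this means adding $(b_\ell-c_\ell(x))K^\ell$ for each such level. The map $(x,b)\mapsto(x',b')$ preserves the distribution. Moreover, for every level $j$ in phase $i$ of $w^s$,
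$$|x'-x|\le2PK^{j_{i+1}(w^s)}\le\lambda_j.$$

Suppose that phase $i$ is guessed for $(x,\xi,w^s)$ through a pattern $\tau$. Since $x$ lies in a gap of $\tau$, this pattern is a decoy in the scenario $(\xi,w,b')$. By the last inequality, its group 2-covers $x'$ at a level in phase $i$ of $w^s$.

These phases are disjoint for $s=1,\dots,B$. So
$$\sum_{s=1}^B\Pr_x[\text{phase }i\text{ is guessed for }(x,\xi,w^s)]\le\mathrm E[U\mid\xi,w].$$
Averaging over $\xi$ and $w$, each phase is guessed with probability at most $\mathrm E[U]/B$. Since $B=2m^2$, (4.1) gives $\mathrm E[U]\ge3m/8$. Now apply Lemma 4.2. ∎

Let $\Lambda=2^{O(M\log M)}$ be an integer that bounds $k$ and the numbers of clients, edges and scenarios. Since $\log M=O(m\log m)$, we have $m=\Omega(\log\log\Lambda/\log\log\log\Lambda)$.

THEOREM 4.1. *For single sink maybecast in the plane with arbitrarily correlated clients, the relaxation of Section 2 has integrality gap $\Omega(\log\log n/\log\log\log n)$ for infinitely many $n$.*

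*Proof.* Let each client use its $\ell$-route for a uniformly random $\ell\in T$. Its load on every chord is then at most $1/m$. For our function $h$, the value $\hat h(\mu(e))$ is the expected maximum load on $e$ of a present client. So Lemma 4.1 bounds the fractional cost by $10N$. Compare this with Lemma 4.4. ∎

To turn the gap into a query bound, we replicate the clients and hide random labels in a matroid rank function. This follows the approach of [19, 20, 11].

THEOREM 4.2. *For infinitely many $n$, every randomized algorithm that makes at most $\exp(n^{1/4})$ value queries has expected ratio $\Omega(\log\log n/\log\log\log n)$ on some single sink instance in the plane with $n$ clients and at most $n$ nodes.*

*Proof.* Put $\alpha=m\Lambda$, and replace each client by $\alpha\Lambda$ copies, so that $\Lambda\le n\le m\Lambda^3$. Give each copy an independent uniform label from the set $T$ of its pattern. Let $Z_\ell$ be the set of copies with label $\ell$, and let $X_\omega$ be the set of copies of clients present in scenario $\omega$. Define
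$$h_0(A)=\tfrac1\alpha\,\mathrm E_\omega\min\big(\alpha,|A\cap X_\omega|\big),$$
$$h_1(A)=\tfrac1\alpha\,\mathrm E_\omega\min\Big(\alpha,\sum_\ell\min\big(2\Lambda,|A\cap X_\omega\cap Z_\ell|\big)\Big).$$
Both are nonnegative combinations of matroid rank functions, so both are monotone and submodular.

*The optimum for $h_1$ is small.* Send each copy with label $\ell$ along its $\ell$-route. A chord then carries only one label, so its cost per unit length in any scenario is at most $2\Lambda/\alpha=2/m$. By Lemma 4.1, the total cost is at most $18N$.

*Every solution for $h_0$ is expensive.* Every cut separating an original client from the sink has an edge used by at least $\alpha$ of its copies. Hence such edges contain a path from that client to the sink. These paths form a solution of the maybecast instance whose cost is at most the $h_0$-cost. By Lemma 4.4, the $h_0$-cost is at least $mN/160$.

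*The two functions are hard to distinguish.* Fix $A$ and $\omega$, and choose a subset of $A\cap X_\omega$ of size $\min(\alpha,|A\cap X_\omega|)$. Each label occurs in it at most $\Lambda$ times in expectation. By the Chernoff bound, it occurs more than $2\Lambda$ times with probability at most $e^{-\Lambda/3}$. If no label does, the two terms for $\omega$ agree. Therefore
$$\Pr[h_0(A)\ne h_1(A)]\le\Lambda^2e^{-\Lambda/3}.$$

Fix the algorithm's random bits and run it on $h_0$. It queries at most $\exp(n^{1/4})\le e^{\Lambda/4}$ sets, and its output defines at most $\Lambda$ further sets, one for each edge. None of these sets depends on the labels. So with probability $1-o(1)$, the functions $h_0$ and $h_1$ agree on all of them. In that case the run on $h_1$ returns the same solution, at cost at least $mN/160$.

Averaging over the random bits, some fixed labeling gives expected ratio $\Omega(m)=\Omega(\log\log n/\log\log\log n)$. ∎

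## 5 Open Problems

Our bounds place the exponent of $\log\log n$ between 1 and 2, and we have not determined it. The algorithm loses one factor for the number of block lengths, and another for the threshold $\varepsilon$. The lower bound concerns value oracles, and gives no NP-hardness for explicitly listed scenarios. Finally, identity (2.1) uses the product structure of $\mathbb R^d$. We do not know whether similar guarantees hold for planar graphs or for general doubling metrics.
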